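# Unlabeled Lists Attain the Paired Minimax Rate for Domain Adaptation in Ranking under a Shared Retrieval Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

To reuse a ranker on a new domain, one needs a map from the new items to the ranker's features. The item distribution does not determine this map. We show that the grouping of items into lists does, and we find the rate.

In our model, the items of a list are drawn independently given an unobserved query. The two domains share a known smooth retrieval kernel on closed manifolds, which separates queries and features. The target may shift its query and item distributions arbitrarily, provided they cover those of the source. We prove an oracle inequality for recovering the map, up to the symmetries of the kernel, from $n$ unlabeled lists of length $\ell$.

For kernels without symmetry and classes of maps with polynomial metric entropy, the minimax rate equals that of regression on $n\ell$ noisy *paired* examples, whenever $n$ is at least of order $\log\ell$ and at most polynomial in $\ell$. For Hölder maps between exactly alignable domains, under a second asymmetry condition, the upper limit on $n$ disappears and lists of two items suffice.

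## 1 Introduction

Rankers are often trained on a domain with abundant relevance judgments and deployed on one with none. A standard remedy is to learn a feature map under which the two domains have the same distribution. Xian et al. (2023) argued that for ranking, the distribution to match is that of whole lists. They stated a generalization bound in terms of list-level alignment and found that it transfers better than item-level alignment.

Their work raises three questions.

1. Can unlabeled lists identify the *correct* feature map? Their bound contains a joint risk term that depends on target labels.
2. How much target data is needed? They observed that about one hundred queries, with many documents each, were enough on two datasets.
3. What happens when the domains differ in their mix of queries and relevant items? The correct map then need not align the distributions at all.

In this paper, we answer these questions in a model where the domains share the way queries attract items. The benchmark is supervised: a learner who receives $N=n\ell$ target items, each paired with a noisy copy of its correct feature vector. Least squares over a finite class $\mathcal G$ then has estimation error of order $\log|\mathcal G|/N$.

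Our main result, Theorem 2, nearly reproduces this guarantee from unlabeled lists. It allows any item space, any finite class of maps, and shifted query and item distributions that cover the source. The number of queries needed does not depend on the class. Theorem 4 gives matching lower bounds for sources without symmetry, and Corollary 5 converts the result to ranking risk.

Two difficulties arise. First, the map and the queries are both unknown, and a change in one could nearly compensate for a change in the other. Theorem 1 shows that this happens only near an exact symmetry, with a linear bound. Second, each list has its own unknown query, and fitting it creates a bias that more lists do not remove. We reduce this bias below any fixed power of $1/\ell$.

## 2 Problem Setup

Let the query space $\Theta$ and the feature space $\mathcal V$ be compact smooth submanifolds of Euclidean spaces, of positive dimension and without boundary. Write $d=\dim\mathcal V$. Smooth means $C^\infty$.

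The source domain has a query distribution $\pi$ and an item-level feature distribution $\rho$, both with smooth positive densities. A source list is generated by drawing $\theta\sim\pi$ and then $\ell$ independent features from $e^{c(\theta,v)}\rho(dv)$. The *retrieval kernel* $c$ is smooth and satisfies
$$\int e^{c(\theta,v)}\rho(dv)=\int e^{c(\theta,v)}\pi(d\theta)=1 .$$
We regard the source as data-rich and treat it as known.

**Definition 1 (Separation and Symmetry).** The *cross-difference* of a kernel $c$ is
$$[\theta,\theta';v,v']_c=c(\theta,v)-c(\theta,v')-c(\theta',v)+c(\theta',v').$$
Let $d_{\mathcal V}(v,v')$ be its maximum over $\theta,\theta'$, and let $d_\Theta(\theta,\theta')$ be its maximum over $v,v'$. The kernel is *separating* if, for some $c_0>0$,
$$d_{\mathcal V}(v,v')\ge c_0|v-v'|,\qquad d_\Theta(\theta,\theta')\ge c_0|\theta-\theta'| .$$
A *symmetry* is a pair $(\alpha,\gamma)$ of bijections of $\Theta$ and $\mathcal V$ that preserves all cross-differences. The symmetries form a group $\Gamma(c)$.

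Separation says that $v\mapsto c(\cdot,v)$ and $\theta\mapsto c(\theta,\cdot)$, taken modulo constants, are injective immersions. Smoothness gives $|[\theta,\theta';v,v']_c|\le C|\theta-\theta'||v-v'|$. For a separating kernel, $d_\Theta$ and $d_{\mathcal V}$ are therefore metrics equivalent to the Euclidean ones. Symmetries are isometries of these metrics, so $\Gamma(c)$ is compact and its elements are uniformly bi-Lipschitz.

**Assumption 1.** The kernel $c$ is separating.

For example, take softmax retrieval, where $c(\theta,v)$ is $\langle\theta,v\rangle$ plus normalizing terms in one variable. Let $\Theta$ be a sphere and let $\mathcal V$ affinely span the ambient space. Then Assumption 1 holds, and $\Gamma(c)$ is the group of Euclidean symmetries of $\mathcal V$.

**Domain Adaptation.** Target items lie in an arbitrary measurable space $\mathcal X$. A target domain consists of a corpus distribution $\nu$ on $\mathcal X$, a query distribution $\pi_T$, and a feature map $g^*:\mathcal X\to\mathcal V$, which need not be injective. All three are unknown.

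For $t=1,\dots,n$, an unobserved query $\theta_t\sim\pi_T$ is drawn. We then observe independent items $X_{t1},\dots,X_{t\ell}$ from
$$P_t(dx)\propto\exp\{c(\theta_t,g^*(x))+e(\theta_t,x)\}\,\nu(dx),\qquad |e|\le\delta\le1. \tag{1}$$
The unknown function $e$ allows the kernel to be slightly wrong. We assume $n,\ell\ge2$ and put $N=n\ell$.

**Assumption 2.** For a known $a\in(0,1]$, we have $\pi_T\ge a\pi$ and $g^*_\#\nu\ge a\rho$.

The target is *aligned* if $\pi_T=\pi$, $g^*_\#\nu=\rho$ and $\delta=0$. In that case $g^*$ achieves exact list-level alignment.

Write $\|\cdot\|$ for the $L^2(\nu)$ norm, and define
$$\operatorname{err}(g)=\min_{(\alpha,\gamma)\in\Gamma(c)}\|g-\gamma\circ g^*\|^2 .$$
The minimum reflects a real ambiguity. For a symmetry, $c(\alpha\theta,\gamma v)-c(\theta,v)$ is a function of $\theta$ plus a function of $v$. So $\gamma\circ g^*$ generates the same data as $g^*$ once the queries are moved by $\alpha$ and the corpus is reweighted.

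## 3 Learning the Feature Map from Unlabeled Lists

The item-level distribution is not enough, even for aligned targets. Take $\mathcal X=\mathcal V$ and $\nu=\rho$. Every $\rho$-preserving map $g^*$ then produces the same item distribution $\rho$. We first show what list structure adds, then describe two estimators that use it.

### 3.1 Stability of Cross-Differences

Call a distribution on $\Theta$ *$\tau$-spread* if it is within Wasserstein-1 distance $\tau$ of a probability measure that dominates $a\pi$. Define the same notion on $\mathcal V$ using $\rho$.

**Theorem 1.** *For every smooth separating kernel $c$, normalized or not, and every $a\in(0,1]$, there are $\tau,C>0$ with the following property. Let $(\vartheta,\vartheta')\in\Theta^2$ and $(V,V')\in\mathcal V^2$ be random pairs such that $\vartheta$ and $V$ have $\tau$-spread distributions. Using two copies of each pair, all four independent, put*
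$$D^2=\mathbb E\big([\vartheta_1',\vartheta_2';V_1',V_2']_c-[\vartheta_1,\vartheta_2;V_1,V_2]_c\big)^2 .$$
*Then*
$$\min_{(\alpha,\gamma)\in\Gamma(c)}\Big(\mathbb E|\vartheta'-\alpha\vartheta|^2+\mathbb E|V'-\gamma V|^2\Big)\le CD^2 .$$

The theorem needs no spectral condition on $c$, and $V'$ need not be a function of $V$. This lets us compare $V'=g(X)$ with $V=g^*(X)$ for an arbitrary map $g$.

### 3.2 Estimators

Let $\mathcal G$ be a finite class of measurable maps $\mathcal X\to\mathcal V$.

**Shifted Targets.** We fit the density ratio between each list and the pool of all lists, which eliminates the unknown corpus.

Put $M=\max(1,\|c\|_\infty)$ and $\Omega=\Theta\times[-16M,16M]$. Let $\mathcal B_\infty$ consist of the functions
$$v\mapsto-\log\int e^{c(\theta,v)+b}\,\lambda(d\theta,db),$$
each shifted to have $\rho$-mean zero, where $\lambda$ ranges over probability measures on $\Theta\times[-M,M]$. Let $\mathcal B\subset\mathcal B_\infty$ be a smallest $N^{-1/2}$-net in the supremum norm. For $\omega=(\theta,b)\in\Omega$, our model of the ratio is
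$$r_{g,B}(\omega,x)=\exp\{c(\theta,g(x))+b+B(g(x))\}.$$

Fix an integer $A\ge1$ and let $m=\lfloor\ell/(A+1)\rfloor$. If $m=0$, return any element of $\mathcal G$. Otherwise, for $j=1,\dots,A$, define the *empirical profile*
$$\hat f^{g,B}_{tj}(\omega)=\frac2{jm}\sum_{i\le jm}r_{g,B}(\omega,X_{ti})-\frac1{nm}\sum_{t'\le n}\sum_{i>\ell-m}r_{g,B}(\omega,X_{t'i})^2 .$$

Maximizing over $\omega$ fits the query of list $t$, but the maximum is biased and is not a smooth function of the profile. We replace it by a smooth functional $F$, built in Lemma 6. This functional never exceeds the maximum, and it equals the maximum near every profile that a correct map can produce. The replacement can therefore only lower the population score of a wrong map.

Choose weights with $\sum_{j\le A}w_j=1$ and $\sum_{j\le A}w_jj^{-q}=0$ for $1\le q<A$. The estimator $(\hat g,\hat B)$ maximizes
$$\hat J(g,B)=\frac1n\sum_{t\le n}\sum_{j\le A}w_j\,F\big(\hat f^{g,B}_{tj}\big)\quad\text{over }\mathcal G\times\mathcal B. \tag{2}$$

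**Aligned Targets.** When the query distribution is known, it can be integrated out. Two features from one source list have density
$$W(v,v')=\int e^{c(\theta,v)+c(\theta,v')}\pi(d\theta)$$
with respect to $\rho\otimes\rho$. Write $W_g(x,x')=W(g(x),g(x'))$. With cyclic indices, let $\tilde g\in\mathcal G$ maximize
$$\tilde J(g)=\frac1N\sum_{t,i}\Big(2W_g(X_{t,i},X_{t,i+1})-W_g(X_{t,i},X_{t+1,i})^2\Big). \tag{3}$$

## 4 Generalization Bounds and Minimax Rates

We begin with the main result. The proofs for this section are in Appendix B.

**Theorem 2.** *Under model (1) and Assumptions 1 and 2, for every integer $A\ge1$ and every $\eta>0$, the estimator (2) satisfies*
$$\mathbb E\operatorname{err}(\hat g)\le C\left(\min_{g\in\mathcal G}\|g-g^*\|^2+\delta^2+\frac{\log|\mathcal G|+N^\eta}{N}+\ell^{-A}+e^{-n/C}\right).$$
*The constant $C$ depends only on the source, $a$, $A$ and $\eta$.*

The complexity of $\mathcal G$ is divided by the number of items. The number of queries appears separately only in $e^{-n/C}$, which accounts for the chance that they fail to spread over $\Theta$. The next example shows that some term depending on $\ell$ alone is unavoidable under query shift.

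**Example 1.** Let $\mathcal X=\mathcal V$ be the unit circle, with $\nu=\rho$ uniform. Let $\Theta$ be a smooth closed curve in the open unit disc that lies on no algebraic curve. Let $\pi$ have mean zero, and set $e^{c(\theta,v)}=1+\langle\theta,v\rangle$.

If $g^*$ is a rotation $R$, the list distribution depends only on the moments of $R^{-1}\theta$ of degree at most $\ell$. Monomials are linearly independent in $L^2(\pi)$. For a small rotation there is thus a polynomial $q$, with $|q|\le1/2$ on $\Theta$, such that $(1+q)\pi$ and $R^{-1}_\#\pi$ share these moments. The targets $(g^*,\pi_T)=(R,\pi)$ and $(\mathrm{id},(1+q)\pi)$ then generate identical data.

Choose $R$ of infinite order. If $(\alpha,R)$ were a symmetry, we would have
$$1+\langle R^{-1}\alpha\theta,v\rangle=p_1(\theta)p_2(v)(1+\langle\theta,v\rangle)$$
for positive functions $p_1,p_2$. Multiplication by $p_2$ would preserve the affine functions on the circle. Then $p_2$ and $p_2^2$ are both affine, so $p_2$ is constant. This gives $\alpha=R$ and makes $\Theta$ a circle, a contradiction. Hence, for $a=1/2$ and any fixed $\ell$, no estimator is consistent for all targets as $n\to\infty$.

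For aligned targets, short lists suffice.

**Theorem 3.** *Under Assumption 1, suppose that the target is aligned and that $\Gamma(W)$ is trivial. Then the estimator (3) satisfies*
$$\mathbb E\|\tilde g-g^*\|^2\le C\left(\min_{g\in\mathcal G}\|g-g^*\|^2+\frac{\log|\mathcal G|}{N}+\frac1n\right),$$
*where $C$ depends only on the source.*

Both groups can be trivial at once. Take $e^{c(\theta,v)}=1+\langle\theta,v\rangle$, with $\pi$ uniform on a small sphere about the origin, $\rho$ centered, and $\mathcal V$ affinely spanning. Symmetries of $c$ act on $\mathcal V$ by projective maps, and those of $W$ act by affine maps. So it is enough that $\mathcal V$ has no projective symmetry.

We now show that the rates are optimal. The *minimax risk* is $\inf\sup\mathbb E\|\hat g-g^*\|^2$, over all estimators and the stated targets.

**Theorem 4.** *Suppose that Assumption 1 holds and $\Gamma(c)$ is trivial. The constants below do not depend on $n$ or $\ell$.*

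*(i) Let $\mathcal F$ be a class of maps $\mathcal X\to\mathcal V$ with metric entropy $O(\varepsilon^{-p})$ in the supremum norm, where $p>0$. Suppose that its entropy is $\Omega(\varepsilon^{-p})$ in $L^2(\nu_0)$ for some $\nu_0$ with $g_\#\nu_0\ge a\rho$ for all $g\in\mathcal F$. Consider the targets with $g^*\in\mathcal F$ and $\delta=0$ that satisfy Assumption 2. For every fixed $A$ there is $C$ such that, when $C\log\ell\le n\le\ell^A$, the minimax risk is of order*
$$(n\ell)^{-2/(2+p)} .$$

*(ii) Suppose also that $\Gamma(W)$ is trivial and $d\ge2$, and let $s\ge1$. Consider the aligned targets with $\mathcal X=\mathcal V$ and $g^*$ in a sufficiently large $s$-Hölder ball. For all $\ell\ge2$ and $n\ge C\log\ell$, the minimax risk is of order*
$$(n\ell)^{-2s/(2s+d)} .$$

These are the minimax rates for regression on $n\ell$ pairs $(X,\,g^*(X)+\text{Gaussian noise})$ (Stone, 1982; Yang and Barron, 1999).

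Finally, we return to ranking. As in Xian et al. (2023), ranks are drawn from the Plackett–Luce model on the exponentiated scores. The risk $\mathcal R$ is the expected gap to the best attainable utility. A metric has *cutoff $k$* if it depends on the ranking only through its first $k$ positions, as MRR@$k$ and NDCG@$k$ do.

**Corollary 5.** *Let $h:\mathcal V^\ell\to[-S,S]^\ell$ be $L_h$-Lipschitz in Euclidean distance. Let the metric take values in $[0,1]$ and have cutoff $k\le\ell$. Under model (1), for any relevance labels and any map $g$,*
$$|\mathcal R_T(h\circ g)-\mathcal R_T(h\circ g^*)|\le Ck^2e^{2S}L_h\|g-g^*\| .$$
*In the setting of Theorem 4(ii), if the labels have the same conditional distribution given the features in both domains, some estimator therefore achieves*
$$\mathbb E\,\mathcal R_T(h\circ\hat g)\le\mathcal R_S(h)+Ck^2e^{2S}L_h\,(n\ell)^{-s/(2s+d)} .$$

## 5 Related Work

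**Invariant Representation Learning.** Bounds with a joint risk term go back to Ben-David et al. (2007). Zhao et al. (2019) showed that alignment and low source error do not imply transfer. The idea that list structure should guide adaptation in ranking is due to Xian et al. (2023).

**Learning from Unpaired Data.** Measure-preserving maps are a known obstacle to unpaired translation. Shrestha and Fu (2024) remove it by matching several conditional distributions whose correspondence is given. Shrestha et al. (2026) study identification from a single aligned example. Alvarez-Melis and Jaakkola (2018) align word embeddings through their pairwise structure. Here no correspondence between items or between queries is given, and we know of no earlier minimax rate in this setting.

**Contrastive Identification.** Hyvärinen and Morioka (2016, 2017) identify nonlinear features by predicting which segment a sample came from, or by telling true pairs from shuffled ones. Our two objectives are least-squares versions of these ideas, using the density-ratio loss of Kanamori et al. (2009). Lyu and Fu (2022) give finite-sample bounds for contrastive nonlinear ICA. Those works assume independent components and learn the link function. We assume a known link, allow any separating kernel, and obtain matching rates in $n$ and $\ell$.

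**Stability and Incidental Parameters.** Theorem 1 is modeled on the rigidity estimate of Friesecke et al. (2002). Procrustes perturbation bounds (Arias-Castro et al., 2020) are its counterpart for inner products. The bias caused by one parameter per group is the problem of Neyman and Scott (1948). Removing it by jackknifing a profile criterion is the method of Dhaene and Jochmans (2015). The smooth minorant $F$ lets us apply that method globally, over an arbitrary class of maps.

## 6 Conclusion

Under a shared retrieval kernel, an unlabeled item in a list can be as informative as a noisy paired example, up to a constant factor. For long lists this remains true under shifts in the query and item distributions, because cross-differences are unaffected by them.

The results have limits. The constants come from compactness and are not explicit. The estimators search $\mathcal G$ exhaustively. The target must cover the source manifolds. Up to the error $\delta$, an item depends on its query only through its feature, which excludes inputs that contain the query text itself.

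## Appendix A: Proofs for Section 3

The constant $C$ may change from line to line. We first record that, for small $\tau$ and $\tau$-spread $\vartheta$,
$$\operatorname{Var}\big(c(\vartheta,v')-c(\vartheta,v)\big)\ge|v-v'|^2/C. \tag{4}$$
Indeed, the functions $(c(\cdot,v')-c(\cdot,v))/|v-v'|$ are uniformly Lipschitz and have oscillation at least $c_0$. Each therefore takes values at least $c_0/2$ apart on two balls of a fixed radius. For small $\tau$, such balls have probability bounded below. The same bound holds with queries and features exchanged.

**Proof of Theorem 1.** Take $(\vartheta,\vartheta')$ and $(V,V')$ independent, and put
$$\varepsilon^2=\min_{\Gamma(c)}\Big(\mathbb E\,d_\Theta(\vartheta',\alpha\vartheta)^2+\mathbb E\,d_{\mathcal V}(V',\gamma V)^2\Big).$$
If the theorem fails, there is a sequence of instances with $\tau\to0$, $\varepsilon>0$ and $D=o(\varepsilon)$. We suppress its index and pass to subsequences freely.

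*Step 1: $\varepsilon\to0$.* Since $\varepsilon$ is bounded, $D\to0$. The laws of the two pairs converge weakly, to limits with supports $\Sigma_\Theta\subset\Theta^2$ and $\Sigma_{\mathcal V}\subset\mathcal V^2$. Their first marginals dominate $a\pi$ and $a\rho$, so the supports project onto $\Theta$ and $\mathcal V$. By continuity,
$$[\theta_1',\theta_2';v_1',v_2']_c=[\theta_1,\theta_2;v_1,v_2]_c\quad\text{whenever }(\theta_i,\theta_i')\in\Sigma_\Theta,\ (v_i,v_i')\in\Sigma_{\mathcal V}.$$

Let $\gamma:\mathcal V\to\mathcal V$ be any map whose graph lies in $\Sigma_{\mathcal V}$. Maximizing over $\theta_1,\theta_2$ gives $d_{\mathcal V}(\gamma v_1,\gamma v_2)\ge d_{\mathcal V}(v_1,v_2)$. A self-map of a compact metric space that decreases no distance is a bijective isometry (Burago et al., 2001, Section 1.6).

Two bijections cannot differ at exactly one point, so $\Sigma_{\mathcal V}$ is the graph of a single isometry $\gamma$. Likewise $\Sigma_\Theta$ is the graph of an isometry $\alpha$. The displayed identity says that $(\alpha,\gamma)\in\Gamma(c)$. Weak convergence now gives $\varepsilon\to0$.

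*Step 2: the displacements are close to $C^1$ vector fields.* In each instance, apply the inverse of the minimizing symmetry to $(\vartheta',V')$. This preserves $D$ and $\varepsilon$, and makes $\vartheta'-\vartheta$ and $V'-V$ of size $O(\varepsilon)$ in $L^2$.

Let $\Delta=c(\vartheta',V')-c(\vartheta,V)$. Then
$$\Delta=\big(c(\vartheta,V')-c(\vartheta,V)\big)+\big(c(\vartheta',V)-c(\vartheta,V)\big)+[\vartheta,\vartheta';V,V']_c .$$
By independence, the last term is $O(\varepsilon^2)$ in $L^2$.

Let $E_1$ and $E_2$ average over the query pair and the feature pair, respectively. The variable $(I-E_1)(I-E_2)\Delta$ is a conditional expectation of the difference that defines $D$. Its $L^2$ norm is thus at most $D=o(\varepsilon)$.

Let $\mathcal L$ be the Hilbert space of square-integrable functions of $(\vartheta,\vartheta')$. Define maps $\mathcal V\to\mathcal L$ by
$$\varphi(v)=(I-E_1)c(\vartheta,v),\qquad \psi(v)=(I-E_1)\big(c(\vartheta',v)-c(\vartheta,v)\big),$$
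$$R(v)=E_2\big[\varphi(V')-\varphi(V)+\psi(V)\big]-\psi(v).$$
The $C^3$ norm of $\varphi$ is $O(1)$, and the $C^2$ norm of $R$ is $O(\varepsilon)$. Applying $(I-E_1)(I-E_2)$ to the decomposition of $\Delta$ gives
$$\varphi(V')-\varphi(V)=R(V)+z,\qquad \mathbb E\|z\|_{\mathcal L}^2=o(\varepsilon^2). \tag{5}$$

By (4) and (5), $|V'-V|\le C(\varepsilon+\|z\|_{\mathcal L})$. As $\mathcal V$ is bounded,
$$|V'-V|^2\le C(\varepsilon^2+\|z\|_{\mathcal L}),$$
which is $o(\varepsilon)$ in $L^2$. Large displacements on small sets are therefore negligible, and we may linearize.

Let $w$ be the projection of $V'-V$ onto the tangent space at $V$. Up to errors $O(|V'-V|^2)$, we have $V'-V=w$ and $\varphi(V')-\varphi(V)=\mathrm d\varphi_V w$. By (4), $\mathrm d\varphi^*\mathrm d\varphi$ is uniformly positive definite. Hence (5) yields
$$V'-V=\varepsilon\,\xi(V)+o(\varepsilon)\ \text{ in }L^2,\qquad \xi=\varepsilon^{-1}(\mathrm d\varphi^*\mathrm d\varphi)^{-1}\mathrm d\varphi^*R .$$
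These tangent fields are bounded in $C^2$. By the Arzelà–Ascoli theorem we may replace them by one fixed $C^1$ field $\xi$. Exchanging the two variables gives a fixed $C^1$ tangent field $\zeta$ with $\vartheta'-\vartheta=\varepsilon\zeta(\vartheta)+o(\varepsilon)$ in $L^2$.

*Step 3: the fields generate symmetries.* The manifolds are closed, so $\zeta$ and $\xi$ have flows $\alpha_t$ and $\gamma_t$ for all $t$. In $L^2$,
$$\vartheta'=\alpha_\varepsilon\vartheta+o(\varepsilon),\qquad V'=\gamma_\varepsilon V+o(\varepsilon). \tag{6}$$
Thus $\Delta=\varepsilon\dot c(\vartheta,V)+o(\varepsilon)$, where $\dot c=\partial_\theta c\cdot\zeta+\partial_vc\cdot\xi$. Since $D=o(\varepsilon)$ and the limiting marginals have full support, every cross-difference of $\dot c$ vanishes. Consequently
$$\frac{d}{dt}[\alpha_t\theta,\alpha_t\theta';\gamma_tv,\gamma_tv']_c=[\alpha_t\theta,\alpha_t\theta';\gamma_tv,\gamma_tv']_{\dot c}=0 .$$
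So $(\alpha_\varepsilon,\gamma_\varepsilon)\in\Gamma(c)$. By (6) and the definition of $\varepsilon$, we get $\varepsilon=o(\varepsilon)$, a contradiction. ∎

## Appendix B: Proofs for Section 4

We use two standard facts.

**Fact 1.** An $s$-Hölder ball on $\mathcal V$ has metric entropy $O(\varepsilon^{-d/s})$ in the supremum norm (Kolmogorov and Tikhomirov, 1959). The set $\mathcal B_\infty$ is bounded in every $C^q$, so $\log|\mathcal B|\le CN^\eta$.

**Fact 2.** Fix a compact set and $\tau>0$. The empirical measure of $m$ independent points in the set is within Wasserstein-1 distance $\tau$ of its mean, except with probability $Ce^{-m/C}$. This follows from Hoeffding's inequality on a finite net of Lipschitz functions.

### B.1 Three Lemmas

Let $\mathcal H$ be a Sobolev Hilbert space on $\Omega$ that embeds in $C^{2A+2}(\Omega)$. Symmetries are uniformly bi-Lipschitz, so we can fix $a'>0$ with $ae^{-2M}\gamma_\#\rho\ge a'\rho$ for all of them.

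Let $\mathcal K\subset\mathcal H$ consist of the functions
$$f(\omega)=\int\big(2r(\omega,v)r(\omega_0,v)-r(\omega,v)^2\big)\,\mu(dv),\qquad r(\omega,v)=e^{c(\theta,v)+b+B(v)},$$
where $\omega_0\in\Theta\times[-3M,3M]$, $B\in\mathcal B_\infty$, and $\mu\ge a'\rho$ is a probability measure.

**Lemma 6.** *There is $F:\mathcal H\to\mathbb R$, with bounded derivatives of orders $1,\dots,2A$, such that $F(f)\le\max_\Omega f$ for all $f$, with equality within a fixed positive distance of $\mathcal K$.*

*Proof.* The set $\mathcal K$ is compact, being a continuous image of the compact set of triples $(\omega_0,B,\mu)$. For $f\in\mathcal K$,
$$f(\omega_0)-f(\omega)=\|r(\omega,\cdot)-r(\omega_0,\cdot)\|^2_{L^2(\mu)}\ge\frac1C\,\|c(\theta,\cdot)-c(\theta_0,\cdot)+b-b_0\|^2_{L^2(\rho)} .$$
By (4) with the variables exchanged, the last norm controls $|\theta-\theta_0|$, and hence also $|b-b_0|$. So $f$ has a unique maximizer, which is interior and nondegenerate.

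By the implicit function theorem, the functional $\max$ is $C^{2A}$ with bounded derivatives on a ball around each $f\in\mathcal K$. Shrink these balls by a factor of three, and choose finitely many of the smaller open balls that cover $\mathcal K$.

For each, take a smooth $[0,1]$-valued function $\chi_i$ of the squared distance to its center, equal to one on the ball and zero outside its double. Put $\chi=1-\prod_i(1-\chi_i)$ and fix $\omega^\circ\in\Omega$. Then
$$F(f)=\chi(f)\max_\Omega f+(1-\chi(f))f(\omega^\circ)$$
has the stated properties. ∎

**Lemma 7.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $\mathcal H$ with $\|Y_i\|_{\mathcal H}\le K$, and let $\bar Y_q$ be the mean of the first $q$. Uniformly in $f\in\mathcal H$,*
$$\Big|\sum_{j\le A}w_j\,\mathbb EF(\bar Y_{jm}+f)-F(\mathbb EY_1+f)\Big|\le C_Km^{-A}.$$

*Proof.* Expand $F(\bar Y_q+f)$ about $\mathbb EY_1+f$ to order $2A-1$. The expected remainder is at most $C\,\mathbb E\|\bar Y_q-\mathbb EY_1\|_{\mathcal H}^{2A}\le Cq^{-A}$.

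The term of order $p\ge1$ is $q^{-p}$ times a sum over $p$-tuples of indices. Group the tuples by their pattern of equalities. A pattern in which some index occurs only once has expectation zero. Any other pattern has $b\le p/2$ distinct indices. It contributes $q(q-1)\cdots(q-b+1)q^{-p}$ times a bounded number independent of $q$.

Hence $\mathbb EF(\bar Y_q+f)-F(\mathbb EY_1+f)$ is a linear combination of $q^{-1},\dots,q^{-(A-1)}$, up to $O(q^{-A})$. The weights cancel this combination. ∎

**Lemma 8.** *Let $X_1,\dots,X_N$ be independent. For $u$ in a finite set $\mathcal U$, let $Z_u$ be a function of them, and let $Z_u^{(i)}$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Suppose that $0\le\Delta_u\le K$ and*
$$\sum_i\big(Z_u-Z_u^{(i)}\big)^2\le\frac K{N^2}\sum_i\big(\Delta_u(X_i)^2+\Delta_u(X_i')^2\big).$$
*Put $\sigma_u^2=N^{-1}\sum_i\mathbb E\Delta_u(X_i)^2$. For every $\kappa\in(0,1]$,*
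$$\mathbb E\max_u\big(|Z_u-\mathbb EZ_u|-\kappa\sigma_u^2\big)\le C_{K,\kappa}\frac{\log(2|\mathcal U|)}N .$$

*Proof.* By rescaling, assume $\Delta_u\le1$ and $K\ge1$. The exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2, with parameter $1/(2\lambda)$) gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{2\lambda^2V_+},\qquad V_+=\sum_i\mathbb E\big[(Z-Z^{(i)})_+^2\mid X_1,\dots,X_N\big].$$
Apply it to $\pm Z_u$ with $\lambda=\kappa N/(6K)$. By independence and $e^x\le1+2x$ on $[0,1]$, the right side is at most
$$\exp(6K\lambda^2\sigma_u^2/N)=e^{\lambda\kappa\sigma_u^2}.$$
Sum over $u$ and both signs, and apply Jensen's inequality. ∎

### B.2 Proof of Theorem 2

Let $g_0\in\mathcal G$ be closest to $g^*$, and put $\varepsilon_0^2=\|g_0-g^*\|^2+\delta^2+1/N$. Since $\operatorname{err}$ is bounded, we may assume that $\varepsilon_0$ is below a small constant and that $m\ge1$.

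By Fact 2, the empirical distribution of the queries is $\tau$-spread except with probability $Ce^{-n/C}$, where $\tau$ comes from Theorem 1. We condition on such queries from now on.

*Step 1: the correct parameters.* Let $P_t^\circ$ be the distribution (1) with $e=0$. Let $\bar P$ and $\bar P^\circ$ be the averages of $P_t$ and $P_t^\circ$ over $t$. All these measures have densities in $[1/C,C]$ with respect to $\nu$. The ratios $r_t=dP_t/d\bar P$ and $r_t^\circ=dP_t^\circ/d\bar P^\circ$ satisfy $|r_t-r_t^\circ|\le C\delta$.

We index symmetries by $\gamma$ and write $g_\gamma=\gamma\circ g^*$. As noted in Section 2, $P_t^\circ$ is proportional to $e^{c(\alpha\theta_t,g_\gamma)}$ times a probability measure that does not depend on $t$. Therefore
$$r_t^\circ=r_{g_\gamma,B_\gamma}\big((\alpha\theta_t,b_t^\gamma),\cdot\big)\quad\text{for some }B_\gamma\in\mathcal B_\infty,\ |b_t^\gamma|\le3M. \tag{7}$$

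Define the population profile
$$f_t^{g,B}(\omega)=\mathbb E\hat f_{tj}^{g,B}(\omega)=\|r_t\|^2_{L^2(\bar P)}-\|r_{g,B}(\omega,\cdot)-r_t\|^2_{L^2(\bar P)},$$
and put
$$J(g,B)=\frac1n\sum_tF(f_t^{g,B}),\qquad J_0=\frac1n\sum_t\|r_t\|^2_{L^2(\bar P)}.$$

As elements of $\mathcal H$, both $r_{g,B}(\cdot,x)$ and its square are bounded Lipschitz functions of $(g(x),B(g(x)))$. By (7), the profiles of $(g_\gamma,B_\gamma)$ lie within $C\delta$ of $\mathcal K$. Choose $B_0\in\mathcal B$ within $N^{-1/2}$ of $B_{\mathrm{id}}$. The profiles of $(g_0,B_0)$ lie within $C\varepsilon_0$ of $\mathcal K$. In both cases $F$ equals the maximum, so
$$0\le J_0-J(g_\gamma,B_\gamma)\le C\delta^2,\qquad J_0-J(g_0,B_0)\le C\varepsilon_0^2. \tag{8}$$

*Step 2: curvature.* Fix $(g,B)\in\mathcal G\times\mathcal B$. Let $\omega_t'=(\theta_t',b_t')$ maximize $f_t^{g,B}$, and put
$$Q^2=\frac1n\sum_t\big\|\log r_{g,B}(\omega_t',\cdot)-\log r_t^\circ\big\|^2 .$$
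Since $F\le\max$ and all ratios are bounded above and below, $J_0-J(g,B)\ge Q^2/C-C\delta^2$.

Apply Theorem 1 to $(\theta_t,\theta_t')$ with $t$ uniform, and to $(g^*(X),g(X))$ with $X\sim\nu$. Terms depending only on $t$ or only on $X$ cancel in cross-differences, so $D\le4Q$. We obtain a symmetry, depending on $(g,B)$ but not on the sampled items, with
$$\frac1n\sum_t|\theta_t'-\alpha\theta_t|^2+\|g-g_\gamma\|^2\le CQ^2 .$$
Together with (7) and the Lipschitz continuity of $c$ and $B$, this gives
$$\frac1n\sum_t\big\|b_t'-b_t^\gamma+(B-B_\gamma)\circ g_\gamma\big\|^2\le CQ^2 .$$

Now $(g_\gamma)_\#\nu\ge\rho/C$, and $B-B_\gamma$ has $\rho$-mean zero. Hence $n^{-1}\sum_t(b_t'-b_t^\gamma)^2\le CQ^2$, and then $\|(B-B_\gamma)\circ g_\gamma\|^2\le CQ^2$. Setting
$$\Delta_{g,B}=|g-g_\gamma|+|B\circ g-B_\gamma\circ g_\gamma|,$$
we conclude that
$$\operatorname{err}(g)\le\|\Delta_{g,B}\|^2\le C\big(J_0-J(g,B)+\delta^2\big). \tag{9}$$

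*Step 3: bias.* Condition on the last $m$ items of every list and apply Lemma 7. The conditional mean of $\sum_jw_jF(\hat f_{tj}^{g,B})$ is $F(f_t^{g,B}+z)+O(\ell^{-A})$, where $z$ is the error of the pooled average. We have $\mathbb Ez=0$ and $\mathbb E\|z\|_{\mathcal H}^2\le C/N$. A second-order expansion gives
$$|\mathbb E\hat J(g,B)-J(g,B)|\le C(\ell^{-A}+1/N). \tag{10}$$
The same bound holds for each $(g_\gamma,B_\gamma)$.

*Step 4: the symmetric copies have nearly equal scores.* Let $\hat J^\circ$ be the value of $\hat J(g_\gamma,B_\gamma)$ when $F$ is replaced by $\max_\Omega$. We claim that it does not depend on $\gamma$.

Since $|c+B|\le5M$, the best $b\in\mathbb R$ for any $\theta$ has $|b|\le15M$. So each maximum may be taken over $\Theta\times\mathbb R$. By (7) and the invariance of cross-differences, the ratios over which we then maximize are
$$r_1^\circ\exp\{c(\theta,g^*)-c(\theta_1,g^*)+b\},\qquad(\theta,b)\in\Theta\times\mathbb R,$$
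for every $\gamma$. This proves the claim.

The functions $r_{g_\gamma,B_\gamma}(\cdot,x)$ and their squares are Lipschitz in $g^*(x)$, uniformly in $\gamma$. Apply Fact 2 to the true features of the items used in $\hat f_{tj}$. Except with probability $Ce^{-m/C}$, the profiles $\hat f_{tj}^{g_\gamma,B_\gamma}$ for all $\gamma$ lie where $F=\max$. Profiles are bounded, so averaging over $t$ gives
$$\mathbb E\sup_\gamma|\hat J(g_\gamma,B_\gamma)-\hat J^\circ|\le Ce^{-m/C}\le C\ell^{-A}. \tag{11}$$

*Step 5: fluctuations.* With $\gamma$ from Step 2, put $Z_{g,B}=\hat J(g,B)-\hat J(g_\gamma,B_\gamma)$ and $\Delta=\Delta_{g,B}$. Let $S_t$ be the average of $\Delta$ over list $t$, and let $\bar S$ be its average over all items. The two empirical profiles of list $t$ differ by at most $C(S_t+\bar S)$ in $\mathcal H$.

The bounds on the first two derivatives of $F$ give
$$|F(f+h)-F(f)-F(f'+h')+F(f')|\le C\|h-h'\|_{\mathcal H}+C\|f-f'\|_{\mathcal H}\|h'\|_{\mathcal H}.$$
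An item either enters the profiles of one list with weight $O(1/\ell)$, or enters all profiles with weight $O(1/N)$. In both cases, replacing $X_{ti}$ by $X_{ti}'$ changes $Z_{g,B}$ by at most
$$\frac CN\big(\Delta(X_{ti})+\Delta(X_{ti}')+S_t+\bar S\big).$$
Squaring, summing, and applying Jensen's inequality to $S_t$ and $\bar S$ verifies the hypothesis of Lemma 8, with $\sigma^2\le C\|\Delta\|^2$.

*Step 6: conclusion.* Combine Lemma 8 with (8), (10) and (11). For any fixed $\kappa>0$, simultaneously over $\mathcal G\times\mathcal B$,
$$\big|\hat J(g,B)-\hat J^\circ+J_0-J(g,B)\big|\le\kappa\|\Delta_{g,B}\|^2+\Xi,$$
where
$$\mathbb E\,\Xi\le C_\kappa\Big(\delta^2+\ell^{-A}+\frac{\log(2|\mathcal G||\mathcal B|)}N\Big).$$
Since $\hat J(\hat g,\hat B)\ge\hat J(g_0,B_0)$,
$$J_0-J(\hat g,\hat B)\le J_0-J(g_0,B_0)+\kappa\|\Delta_{\hat g,\hat B}\|^2+\kappa\|\Delta_{g_0,B_0}\|^2+2\Xi .$$
By (8) and (9), the terms involving $(g_0,B_0)$ are at most $C\varepsilon_0^2$. Apply (9) to $(\hat g,\hat B)$ and take $\kappa$ small. This gives $\mathbb E\operatorname{err}(\hat g)\le C\varepsilon_0^2+C\,\mathbb E\,\Xi$, and Fact 1 finishes the proof. ∎

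### B.3 Proof of Theorem 3

We first show that $W$ is separating. Let $p_v=e^{c(\cdot,v)}\in L^2(\pi)$. The functions $(p_v-p_{v'})/|v-v'|$ are uniformly bounded and Lipschitz, so their closure is compact. By (4), it excludes zero.

Each $\phi$ in this closure lies in the closed span of the $p_u$, so $u\mapsto\langle p_u,\phi\rangle$ is not identically zero. Its $\rho$-mean is $\int\phi\,d\pi=0$, so it is not constant. By compactness, its oscillation is bounded below uniformly in $\phi$. Since $W(u,v)=\langle p_u,p_v\rangle$, this is separation.

Let $\beta(g)=\|W_g-W_{g^*}\|_{L^2(\nu\otimes\nu)}$. Apply Theorem 1 to $W$, with both pairs distributed as $(g^*(X),g(X))$. Together with the Lipschitz continuity of $W$, this gives
$$\|g-g^*\|/C\le\beta(g)\le C\|g-g^*\|. \tag{12}$$

Write $q_t=e^{c(\theta_t,g^*)}$. Given the queries, the mean of $\tilde J(g)$ is $\iint(2W_gH_1-W_g^2H_2)\,d\nu\,d\nu$, where
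$$H_1=\frac1n\sum_tq_t\otimes q_t,\qquad H_2=\frac1n\sum_tq_t\otimes q_{t+1}.$$
These have means $W_{g^*}$ and $1$, and pointwise variances at most $C/n$. So $Y=\|H_1-W_{g^*}\|+\|H_2-1\|$, with norms in $L^2(\nu\otimes\nu)$, satisfies $\mathbb EY^2\le C/n$.

Let $Z_g=\tilde J(g)-\tilde J(g^*)$. By the Cauchy–Schwarz inequality, for all $g$ at once,
$$\big|\mathbb E[Z_g\mid\theta_1,\dots,\theta_n]+\beta(g)^2\big|\le C\beta(g)Y\le\tfrac14\beta(g)^2+CY^2 .$$

Each item occurs in four terms of (3). Lemma 8 therefore applies conditionally on the queries, with $\Delta_g=|g-g^*|$. Using (12) and a small $\kappa$, we get for all $g\in\mathcal G$
$$|Z_g+\beta(g)^2|\le\tfrac12\beta(g)^2+\Xi,\qquad \mathbb E\,\Xi\le C\Big(\frac{\log(2|\mathcal G|)}N+\frac1n\Big).$$
Hence $\beta(\tilde g)^2\le3\min_g\beta(g)^2+4\Xi$, and (12) gives the result. ∎

### B.4 Proof of Theorem 4

*Upper bounds.* Let $\mathcal G$ be an $\varepsilon$-net of the class in the supremum norm, with $\varepsilon=N^{-1/(2+p)}$. In part (ii), $p=d/s$ by Fact 1.

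For (i), use Theorem 2 with $\eta=p/(2+p)$ and an integer order at least $A+1$. The last two terms of its bound are at most $1/N$ in the stated range of $n$.

For (ii), use the same argument when $n\le\ell^{2s/d}$. Otherwise $1/n\le N^{-2s/(2s+d)}$, and Theorem 3 applies.

*Lower bounds.* Fix $\nu$, take $\pi_T=\pi$ and $\delta=0$, and reveal the queries to the estimator. The item densities under two maps $g,g'$ are bounded below and differ by at most $C\|g-g'\|$ in $L^2(\nu)$. The Kullback–Leibler divergence between the two data distributions is therefore at most
$$CN\|g-g'\|^2. \tag{13}$$

For (i), take $\nu=\nu_0$ and follow Yang and Barron (1999). Under any prior on $\mathcal F$, compare the data distribution with the uniform mixture over an $\varepsilon$-net. By (13), the mutual information between $g^*$ and the data is at most
$$C\varepsilon^{-p}+CN\varepsilon^2\le C'\varepsilon^{-p}.$$
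For a small constant $\kappa$, the class has a $\kappa\varepsilon$-packing of log-cardinality at least $2C'\varepsilon^{-p}+2$. Fano's inequality gives risk at least $\varepsilon^2/C$.

For (ii), take $\nu=\rho$. Choose a chart in which $\rho$ is Lebesgue measure. One is obtained from any chart by integrating the density along the first coordinate. For small $h$, place order $h^{-d}$ disjoint balls of radius $h$ in this chart.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that is not identically zero and vanishes on $[1/2,\infty)$. On the ball centered at $z$, define a twist that rotates $x-z$ in the first two coordinates through the angle
$$h^{s-1}\chi(|x-z|^2/h^2).$$
The twist rotates each sphere about $z$ rigidly, so it preserves $\rho$. Its displacement has the form $h^s\Psi_h((x-z)/h)$. Because $s\ge1$, the functions $\Psi_h$ are bounded in every $C^q$ and bounded away from zero in $L^2$.

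Twisting any subset of the balls thus gives an aligned target whose map has bounded $s$-Hölder norm. Changing one ball changes the map by order $h^{2s+d}$ in squared norm. Take $h$ to be a small multiple of $N^{-1/(2s+d)}$. By (13), neighboring targets have divergence at most one. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk at least
$$h^{-d}h^{2s+d}/C=h^{2s}/C. \qquad ∎$$

### B.5 Proof of Corollary 5

Let $s$ and $s'$ be the scores of a target list under $g$ and $g^*$. The Plackett–Luce model fills each position by a softmax over the remaining items. During the first $k$ draws at least $\ell/k$ items remain. Along the segment from $s$ to $s'$, each of them thus has probability at most $ke^{2S}/\ell$.

Differentiating the softmax along this segment bounds the total variation distance of one draw by $ke^{2S}\ell^{-1}\sum_i|s_i-s_i'|$. Coupling the $k$ draws, the expected utilities differ by at most
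$$k^2e^{2S}\ell^{-1/2}|s-s'|\le k^2e^{2S}L_h\Big(\frac1\ell\sum_i|g(X_i)-g^*(X_i)|^2\Big)^{1/2}.$$
Each item has density at most $C$ with respect to $\nu$. Taking expectations proves the first claim.

Under the hypotheses of the second claim, the features given by $g^*$ and the labels have the same joint distribution as in the source. So $\mathcal R_T(h\circ g^*)=\mathcal R_S(h)$, and the claim follows from Theorem 4(ii) and Jensen's inequality. ∎
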